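# Global Convergence of Kolmogorov–Arnold Networks at Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov–Arnold networks (KANs) are meant to be narrow and to draw their capacity from spline grids. Existing convergence guarantees instead require a hidden layer so wide that the network stays close to its linearization. Whether a fine grid can replace this width has remained open. We show that it can, for two-layer B-spline KANs with scalar output and the square loss. Suppose that the first-layer features of the samples are linearly independent and that the second-layer grid covers a long enough interval. Then gradient flow and small-step gradient descent converge to zero loss from almost every initialization in a prescribed bounded set. This holds at every width, for all labels and for any second-layer grid spacing. The main step is to prove that the parameters cannot escape to infinity, which we do by counting sign changes of two splines. For the Fourier basis, no condition on the second layer is needed.

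## 1 INTRODUCTION

Kolmogorov–Arnold networks (Liu et al., 2025) replace each weight of a neural network by a trainable univariate function, usually a cubic spline. Their capacity can be raised by adding neurons or by refining the spline grids. The second option is what distinguishes the architecture. The representation theorem behind it uses only $2d+1$ hidden neurons in dimension $d$, and the networks used for symbolic regression often have just a handful.

Optimization theory has so far addressed the first option. Gao and Tan (2025) prove that gradient descent reaches zero loss on two-layer KANs that are wide enough for the neural tangent kernel (NTK) to remain nearly constant. They leave open whether their width requirement is sharp. That requirement grows as the grid is refined, so it gives no information about narrow networks with fine grids.

We prove that a sufficiently rich first layer removes the need for width altogether. A single hidden neuron suffices, both layers are trained, and the initialization may have any scale. The analysis uses neither regularization nor noise. Its main difficulty is that the spline coefficients might diverge while the loss stalls at a positive value. We exclude this by showing that, when the coefficients are large, the gradient is almost orthogonal to them.

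Section 2 reviews earlier results and Section 3 fixes the model. The convergence theorem is stated in Section 4, and Section 5 explains the argument for one neuron. Section 6 treats Gaussian initialization, the Fourier basis and the role of the assumptions. Complete proofs are in the appendices.

## 2 RELATED WORK

The closest work is Gao and Tan (2025). Their width bound is of order $\sigma^{-4}$, where $\sigma$ is the smallest eigenvalue of the expected NTK matrix, times factors polynomial in the dimension and the number of basis functions. Eshtehardian et al. (2026) study wide KANs in which only the first layer is trained. For the logistic loss, Wang et al. (2026) need a width that is polylogarithmic in the sample size and training time, and polynomial in the inverse NTK margin. These results give explicit rates, which ours does not. We know of no earlier global guarantee at a fixed width.

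Away from the kernel regime, a standard route combines the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Absil et al., 2005; Josz, 2023) with the avoidance of strict saddles (Lee et al., 2019). It applies once trajectories are known to be bounded. For linear networks, boundedness follows from conservation laws (Chitour et al., 2018; Bah et al., 2022; Diederen et al., 2026). For nonlinear networks it can fail (Gallon et al., 2022). Our contribution is to establish it for KANs.

Several of our tools are classical. Linear independence of the inputs was used to exclude bad critical points by Gori and Tesi (1992). Weighting the gradient by the parameter norm comes from the study of asymptotic critical values (Kurdyka et al., 2000). Our sign count adapts the Budan–Fourier theorem for splines of de Boor and Schoenberg (1976).

## 3 FORMAL SETUP

The data are $x_1,\dots,x_N\in\mathbb R^d$ with labels $y\in\mathbb R^N$. A two-layer KAN of width $m\ge1$ is
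$$f(x)=\sum_{q=1}^m g_q\big(\langle w_q,\Phi(x)\rangle\big),\qquad g_q=\sum_j c_{qj}B_j .$$
The vector $\Phi(x)$ lists the first-layer basis functions, evaluated at each coordinate of $x$. Any other fixed feature map is also allowed. The $B_j$ are the B-splines of degree $k\ge3$ with knots $h\mathbb Z$, normalized to sum to one. We keep those whose support meets $[-R,R]$. The spacing $h>0$ is arbitrary. A prefactor such as $1/\sqrt m$ can be absorbed into the labels and the step size.

The parameters are $\theta=(w,c)$. We write $z_{iq}=\langle w_q,\Phi(x_i)\rangle$ for the hidden values and $r_i=f(x_i)-y_i$ for the residuals. The loss $\mathcal L=\frac12\sum_i r_i^2$ is a $C^2$ function of $\theta$. It is minimized by gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ or by gradient descent $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$.

We call $\theta$ *in range* if $|z_{iq}|\le R$ for all $i,q$. Liu et al. (2025) keep the hidden values on the grid by updating it during training. Here the grid is fixed, and we prove that a large enough $R$ has the same effect.

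**Assumption 3.1. (Independent features)** The matrix $A$ with rows $\Phi(x_1),\dots,\Phi(x_N)$ has rank $N$.

If some input coordinate takes $N$ distinct values, this holds for every sufficiently fine first-layer grid covering the data, because each sample then has a B-spline of its own. If the inputs are affinely independent, it holds for every such grid, however coarse, because splines reproduce affine functions.

Assumption 3.1 is in force unless stated otherwise. Constants may depend on $A,y,m,k,h$, but never on $R$.

## 4 MAIN RESULT

We establish two facts.

1. Trajectories have finite length, so they converge to critical points.
2. Critical points with positive loss are unstable.

The first rests on a gradient inequality that holds however large the parameters are.

**Theorem 4.1. (Global gradient inequality)** *For every $\Lambda>0$ there are a finite nonempty set $\mathcal V\subset[0,\Lambda]$, an exponent $\vartheta\in[\frac12,1)$ and a constant $C_0$ such that*
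$$\operatorname{dist}(\mathcal L(\theta),\mathcal V)^{\vartheta}\le C_0\,(1+\|c\|_\infty)\,\|\nabla\mathcal L(\theta)\|$$
*whenever $\theta$ is in range and $\mathcal L(\theta)\le\Lambda$.*

Appendix B.1 contains the proof. The factor multiplying the gradient grows only linearly in $c$, which allows Grönwall's inequality to turn the estimate into a length bound.

**Theorem 4.2. (Trajectories have finite length)** *For every $\Lambda>0$ there is a constant $C$, and for every $\rho>0$ there is then a step size $\eta_0>0$, with the following property. Start gradient flow, or gradient descent with $0<\eta\le\eta_0$, anywhere in*
$$\mathcal U=\Big\{\theta:\ \mathcal L(\theta)<\Lambda,\ \ \|c\|_\infty<\rho,\ \ \max_{i,q}|z_{iq}|<R-C(1+\rho)\Big\}.$$
*Then the trajectory stays in range, has length at most $C(1+\rho)$, and converges to a critical point.*

**Lemma 4.3. (Suboptimal critical points are strict saddles)** *If $\theta$ is in range, $\nabla\mathcal L(\theta)=0$ and $\mathcal L(\theta)>0$, then $\nabla^2\mathcal L(\theta)$ has a negative eigenvalue.*

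These statements are proved in Appendices B.2 and B.3. Together they give the main result.

**Theorem 4.4. (Global convergence at any width)** *In the setting of Theorem 4.2, fix gradient flow or a step size $\eta\le\eta_0$. For Lebesgue-almost every initialization in $\mathcal U$, the parameters converge to a point of zero loss. If $y$ lies outside a null subset of $\mathbb R^N$, the loss along each such trajectory decays exponentially.*

See Appendix B.4 for the proof. Since $|f|\le m\|c\|_\infty$, the loss and the hidden values are bounded on any cube $\{\|\theta\|_\infty<\rho\}$, uniformly in $R$. For suitable $\Lambda$ and all large $R$, the set $\mathcal U$ therefore contains the whole cube.

**Remark 4.5. (The kernel need not be constant)** At $\theta=0$ the NTK matrix has rank one. For generic labels it has rank $N$ at every point of zero loss. Theorem 4.4 covers initializations arbitrarily close to the origin, so it includes trajectories along which the kernel changes substantially.

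## 5 PROOF SKETCH FOR A SINGLE HIDDEN NEURON

Let $m=1$, and suppose that $\tau=\|c\|$ tends to infinity while the loss stays bounded. The central estimate is
$$\langle c,\nabla_c\mathcal L\rangle=\sum_i r_i\,g(z_i)=o\big(\tau\|\nabla\mathcal L\|\big).\tag{1}$$
The argument has three steps.

1. The predictions are bounded, so the hidden values gather near zeros of the limit of $g/\tau$. Suppose that $g(z)=\tau(z-\zeta)^2$ near one such cluster. Then $g=\frac12(z-\zeta)g'$, and the cluster contributes $\frac12\sum_i(z_i-\zeta)\,\partial\mathcal L/\partial z_i$ to (1). This is $O(\|\nabla\mathcal L\|)$. Spreading the hidden values has the same effect as enlarging the spline, and requires far less movement.

2. In general $g$ has such a form only approximately, and the error is paired with partial moments of the residuals. These moments are the coefficients of a second spline,
$$M(x)=\sum_i r_i\,(x-z_i)_+^k .$$
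When the gradient is small, $M$ nearly vanishes at the knots of $g'$, and $g'$ nearly vanishes at the knots of $M$. Counting sign changes shows that $M$ can then be large only where $g'$ is correspondingly small. This controls the error, including next to intervals where $g$ is almost flat.

3. If Theorem 4.1 failed, it would fail along a semialgebraic curve. Such a curve either converges or leaves to infinity in an asymptotically radial direction. The usual Łojasiewicz argument excludes the first case, and (1) excludes the second.

For $m>1$, different neurons may produce large outputs that cancel. The large terms then cancel in (1) as well, and the estimate can be proved one neuron at a time.

## 6 IMPLICATIONS FOR INITIALIZATION AND THE CHOICE OF BASIS

The following three statements are proved in Appendix C.

**Corollary 6.1. (Gaussian initialization)** *Draw all parameters independently from $\mathcal N(0,s^2)$, for any fixed $s>0$. At every width $m\ge1$, the probability that gradient flow converges to zero loss tends to one as $R\to\infty$.*

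Some condition on $R$ is needed. If all hidden values lie outside the supports of the $B_j$, the gradient vanishes in a neighborhood of $\theta$. A periodic basis avoids this problem.

**Theorem 6.2. (Fourier basis)** *Let each $g_q$ instead be a trigonometric polynomial of degree at most $k$, for any $k\ge1$, with Fourier coefficients $c_q$. Then Theorems 4.1, 4.2 and 4.4 and Lemma 4.3 hold with all conditions involving $R$ removed. In particular, gradient flow converges from every initialization, and converges to zero loss from almost every initialization.*

Additional width does not allow us to drop the assumption on the first layer.

**Proposition 6.3. (Failure for coarse first-layer grids)** *Let $d=1$, and let the first layer consist of splines of degree $k$ on a fixed grid. There is a dataset with $N=k^2+2$ such that, for every $m$ and all large $R$, zero loss is attainable, but gradient flow keeps the loss bounded away from zero on an open set of initializations.*

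## 7 DISCUSSION

A fine first-layer grid is enough for a two-layer KAN to fit its training data, regardless of width. Several questions remain.

**Quantitative bounds.** Our constants come from compactness arguments and are not explicit. We obtain no polynomial bound on the training time, the inverse step size or the required range $R$.

**Variants of the second layer.** Liu et al. (2025) add a SiLU term to each spline. Gao and Tan (2025) and Wang et al. (2026) pass the hidden values through a bounded map such as $\tanh$. Our proof allows either modification in the first layer, but not in the second. A SiLU term breaks the sign count, and saturation creates another way to escape to infinity.

**Depth and vector outputs.** The first step of Section 5 uses that each hidden value enters a single scalar function. We do not know whether trajectories remain bounded when it enters several.

**Conclusion.** For the model studied here, overparameterization through the grid can replace overparameterization through width in a proof of global convergence.

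## References

- Absil, P.-A. and Kurdyka, K. (2006). On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55.
- Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Bah, B., Rauhut, H., Terstiege, U. and Westdickenberg, M. (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference* 11.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- de Boor, C. and Schoenberg, I. J. (1976). Cardinal interpolation and spline functions VIII: The Budan–Fourier theorem for splines and applications. *Lecture Notes in Mathematics* 501.
- Chitour, Y., Liao, Z. and Couillet, R. (2018). A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
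- Curry, H. B. and Schoenberg, I. J. (1966). On Pólya frequency functions IV. *J. Analyse Math.* 17.
- Diederen, J.-M., Rauhut, H. and Terstiege, U. (2026). Convergence of gradient flow for learning convolutional neural networks. arXiv:2601.08547.
- Eshtehardian, S. M., Yassaee, M. H. and Khalaj, B. (2026). On the convergence of two-layer Kolmogorov–Arnold networks with first-layer training. *ICLR*.
- Gallon, D., Jentzen, A. and Lindner, F. (2022). Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.
- Gao, Y. and Tan, V. Y. F. (2025). On the convergence of (stochastic) gradient descent for Kolmogorov–Arnold networks. *IEEE Trans. Inf. Theory*.
- Gori, M. and Tesi, A. (1992). On the problem of local minima in backpropagation. *IEEE TPAMI* 14.
- Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.* 202.
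- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Kurdyka, K., Orro, P. and Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Liu, Z. et al. (2025). KAN: Kolmogorov–Arnold networks. *ICLR*.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Wang, P., Zhou, J., Liznerski, P. and Kloft, M. (2026). Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov–Arnold networks. *ICML*. arXiv:2601.22409.

---

# Supplementary Materials

The classical results that we use are stated in Appendix D.

## A TWO LEMMAS ON SPLINES

### A.1 Conventions

The objects in this appendix are sequences, whose index we suppress. Every statement is asserted along a suitable subsequence. This is sufficient, since the lemmas are only used in proofs by contradiction.

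For nonnegative sequences, $X\lesssim Y$ means $X=O(Y)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. We write $X\ll Y$ if $Y>0$ and $X/Y\to0$. Along a subsequence, one of $X\ll Y$, $X\asymp Y$ and $X\gg Y$ holds. The norm of a polynomial or spline is the Euclidean norm of its coefficients.

Put $K=N(k+2)$. Let $\mathcal S$ be the space of $C^{k-1}$ splines of degree $k$ on $[0,K]$ with integer knots. We are given $g\in\mathcal S$ with derivative $u=g'$, points $z_1,\dots,z_N\in[1,K-1]$ with limits $\zeta_1,\dots,\zeta_N$, real weights $r_i$, and $\gamma\ge0$ such that
$$\sum_i|r_iu(z_i)|\le\gamma,\qquad \Big|\sum_i r_i\psi(z_i)\Big|\le\gamma\|\psi\|\quad\text{for all }\psi\in\mathcal S.\tag{2}$$

The *nodes* are the integers in $[0,K]$ together with the $\zeta_i$. The *cells* are the open intervals between consecutive nodes. For a cell $J$, let $u_J$ be the polynomial that agrees with $u$ on $J$, and set
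$$\mu_J(P)=\sum_{i:\,\zeta_i\le\inf J}r_iP(z_i),\qquad M_J(x)=\mu_J\big((x-\cdot)^k\big),$$
$$\alpha_J=\|M_J\|,\qquad \beta_J=\|u_J\|.$$
For $0\le j\le k$, the derivative $M_J^{(j)}(\zeta)$ is a fixed nonzero multiple of $\mu_J((z-\zeta)^{k-j})$. Thus $|\mu_J(P)|\lesssim\alpha_J\|P\|$ when $\deg P\le k$. The first cell has $\alpha_J=0$. The last has $\alpha_J\lesssim\gamma$, by (2).

Let $\zeta$ be an interior node. The subscripts $-$ and $+$ refer to the cells on its left and right. The *cluster* at $\zeta$ consists of the $z_i$ with $\zeta_i=\zeta$, and we write $\mu_\zeta(\psi)=\sum_{\zeta_i=\zeta}r_i\psi(z_i)$.

A *local spline* at $\zeta$ is a function $\psi=P+\lambda(z-\zeta)_+^k$ with $\deg P\le k$, where $\lambda=0$ unless $\zeta$ is an integer. Its pieces are $\psi_-=P$ and $\psi_+=P+\lambda(z-\zeta)^k$. Expanding the definitions gives, for large indices,
$$\mu_+(\psi_+)-\mu_-(\psi_-)-\mu_\zeta(\psi)=\lambda\sum_{i:\,z_i<\zeta}r_i(z_i-\zeta)^k=O(\gamma|\lambda|).\tag{3}$$
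The last step applies (2) to $(z-\zeta)^k\mathbf 1_{z<\zeta}$, which belongs to $\mathcal S$ when $\zeta$ is an integer. Note also that $(z-\zeta)u$ agrees near $\zeta$ with a local spline.

### A.2 Interpolation within a cluster

**Lemma A.1.** *Let $J,J'$ be the two cells adjacent to $\zeta$, in either order, with $\beta_{J'}\gtrsim\beta_J>0$. Suppose that $u_J/\beta_J\to\hat u$, and let $\nu\le k-1$ be the order of vanishing of $\hat u$ at $\zeta$. Define*
$$n=\begin{cases}\nu&\text{if }\zeta\notin\mathbb Z,\text{ or if }\beta_{J'}\asymp\beta_J\text{ and }\nu\le k-2,\\ \nu+1&\text{otherwise.}\end{cases}$$
*Let $\psi$ be a fixed local spline whose derivatives of order less than $n$ vanish at $\zeta$. Then there are polynomials $Q\to0$ of degree less than $n$ with*
$$\mu_\zeta(\psi-Q)=O(\gamma/\beta_J).$$

*Proof.* Translate and reflect so that $\zeta=0$ and $J$ lies on the left. Near $0$ we have
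$$v:=u/\beta_J=P+\lambda z_+^{k-1},\qquad P\to\hat u .$$
Put $\kappa=\hat u^{(\nu)}(0)/\nu!\ne0$.

**Part 1.** Take $n+1$ distinct points $t_0,\dots,t_n$ of the cluster. They lie in $[-\delta,\delta]$ with $\delta\to0$. We claim that
$$D:=\sum_{j=0}^n\frac{|v(t_j)|}{\prod_{l\ne j}|t_j-t_l|}\gtrsim1.\tag{4}$$
Let $E$ be the divided difference at these points. Then $|E(v)|\le D$ and $|E(zv)|\le\delta D$.

If $n=\nu$, then either $\lambda=0$, or $\lambda$ is bounded and $\nu\le k-2$. In both cases $E(v)\to\kappa$, which gives (4).

Now let $n=\nu+1$, and suppose that $D\to0$. Since $E(P)=O(1)$ and $E(zP)\to\kappa$, we obtain
$$\lambda E(z_+^{k-1})=O(1),\qquad \lambda E(z_+^k)\to-\kappa.\tag{5}$$

If $n\le k-1$, then $0\le(z_+^k)^{(n)}\le k\delta\,(z_+^{k-1})^{(n)}$ almost everywhere on $[-\delta,\delta]$. By D.1, $0\le E(z_+^k)\le k\delta E(z_+^{k-1})$. This contradicts (5).

If $n=k$, let $\omega$ be the density in D.1, and let $p_-,p_+$ be its masses to the left and right of $0$. Then $E(z_+^k)=p_+$ and $E(z_+^{k-1})=\omega(0)/k$. Unimodality gives $\min(p_-,p_+)\le\delta\omega(0)$. So (5) yields
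$$\lambda\min(p_-,p_+)\to0,\qquad \lambda p_+\to-\kappa\ne0 .$$
Hence $\lambda p_-\to0$ and $\lambda\to-\kappa$. Here $\nu=k-1$, so $\hat u=\kappa z^{k-1}$, and $u_{J'}/\beta_J=P+\lambda z^{k-1}\to0$. This contradicts $\beta_{J'}\gtrsim\beta_J$ and proves (4).

**Part 2.** We select a set $Z$ of at most $n$ cluster points. If the cluster has at most $n$ distinct points, take all of them.

Otherwise, choose the $n$-element subset $Z$ that minimizes $\prod_{t\in Z}(|v(t)|+\varepsilon)/V(Z)$, where $V$ is the absolute Vandermonde determinant. For a cluster point $z\notin Z$ and any $t\in Z$, minimality gives
$$(|v(t)|+\varepsilon)\,V\big((Z\cup\{z\})\setminus\{t\}\big)\le(|v(z)|+\varepsilon)\,V(Z).$$
There are finitely many subsets, so for some $Z$ these inequalities persist as $\varepsilon\to0$. They say that $z$ contributes the largest term to the sum (4) for $Z\cup\{z\}$. Therefore
$$|v(z)|\gtrsim\prod_{t\in Z}|z-t|\quad\text{at every cluster point }z.\tag{6}$$

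**Part 3.** Let $Q$ be the Lagrange interpolant of $\psi$ on $Z$, with $Q=0$ if $Z$ is empty. Its Newton coefficients are divided differences of $\psi$ of order less than $n\le k$. They tend to zero, so $Q\to0$.

If $Z$ is the whole cluster, then $\mu_\zeta(\psi-Q)=0$. Otherwise, since $\psi^{(n)}$ is bounded near $0$, the interpolation error at a cluster point $z$ is $O(\prod_{t\in Z}|z-t|)$. By (6) this is $O(|u(z)|/\beta_J)$, and the first bound in (2) finishes the proof. ∎

### A.3 Large moments force small slopes

**Lemma A.2.** *Every cell $J$ satisfies $\alpha_J\lesssim\gamma$ or $\alpha_J\beta_J\lesssim\gamma$.*

*Proof.* Suppose not. Among the cells with $\alpha_J\gg\gamma$, keep those where $\alpha_J\beta_J$ has the largest order. Among these, keep those where $\alpha_J$ has the largest order. Call the remaining cells *dominant*. They satisfy $\alpha_J\asymp\alpha$ and $\beta_J\asymp\beta$ for common sequences with
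$$\alpha\gg\gamma,\qquad \alpha\beta\gg\gamma .$$
The first and last cells are not dominant.

On a dominant cell, the limits $\hat M_J=\lim M_J/\alpha$ and $\hat u_J=\lim u_J/\beta$ are nonzero polynomials. Call an endpoint $\zeta$ of a dominant cell $J$ *closed* for $J$ if
$$\operatorname{ord}_\zeta\hat M_J+\operatorname{ord}_\zeta\hat u_J\ge k .$$

**Part 1. Endpoints that are not closed.** Let $J$ be dominant, let $J'$ be its neighbor across $\zeta$, and put $\nu=\operatorname{ord}_\zeta\hat u_J$.

Suppose first that $\beta_{J'}\ll\beta$. Then $\zeta$ is an integer, and $\hat u_J$ is a multiple of $(z-\zeta)^{k-1}$ because $u\in C^{k-2}$. Moreover $\alpha_{J'}\beta_{J'}\ll\alpha\beta$. This is clear if $\alpha_{J'}\lesssim\alpha$, and otherwise it follows from the definition of dominance. Applying (3) to $(z-\zeta)u$ and using (2) gives
$$\big|\mu_J\big((z-\zeta)u_J\big)\big|\lesssim\alpha_{J'}\beta_{J'}+\gamma+\gamma\beta\ll\alpha\beta .$$
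Dividing by $\alpha\beta$ shows that $\hat M_J(\zeta)=0$. So $\zeta$ is closed.

Suppose next that $\beta_{J'}\gtrsim\beta$. Dominance forces $\alpha_{J'}\lesssim\alpha$, so we can define $\hat M_{J'}=\lim M_{J'}/\alpha$. If this limit is nonzero, then $J'$ is dominant. Take $n,\psi,Q$ as in Lemma A.1 and apply (3) to $\psi-Q$. Since $\mu_\pm(Q)=o(\alpha)$ and $\gamma+\gamma/\beta\ll\alpha$, we get
$$\mu_+(\psi_+)-\mu_-(\psi_-)=o(\alpha).$$
The choices $\psi=(z-\zeta)^j$ for $n\le j\le k$ show that $\hat M_J-\hat M_{J'}$ vanishes at $\zeta$ to order at least $k+1-n\ge1$. If $\zeta$ is an integer, the choice $\psi=(z-\zeta)_+^k$ shows in addition that both polynomials vanish at $\zeta$.

If $\hat M_{J'}=0$, then $\operatorname{ord}_\zeta\hat M_J\ge k+1-n\ge k-\nu$, so $\zeta$ is closed. It is also closed if it is an integer and $\nu=k-1$. In every remaining case $J'$ is dominant and $n=\nu$.

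Write $e=1$ if $\zeta$ is an integer and $e=0$ otherwise. We have shown that, at an endpoint that is not closed, both adjacent cells are dominant and:

- the lists of $k+1$ Taylor coefficients of $\hat M_-$ and $\hat M_+$ at $\zeta$ differ at most in their last $\nu$ entries, and $\operatorname{ord}_\zeta\hat M_-\ge e$;
- the lists of $k$ Taylor coefficients of $\hat u_-$ and $\hat u_+$ at $\zeta$ differ at most in their last $e$ entries, and $\operatorname{ord}_\zeta\hat u_-=\nu$.

**Part 2. Counting signs.** With $S$ as in D.2, define $\sigma(x)=S(\hat M_J,x)+S(\hat u_J,x)$ for $x$ in a dominant cell $J$. This function is nonincreasing on each cell.

Replacing the last $j$ entries of a list adds at most $j$ sign changes. So, across an endpoint that is not closed,
$$\sigma(\zeta+)\le S(\hat M_-,\zeta)+\nu+S(\hat u_-,\zeta)+e\le\sigma(\zeta-).$$
The second inequality follows from D.2 and the orders of vanishing found in Part 1.

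Start at a dominant cell, and move left and right until closed endpoints $x_-<x_+$ are reached. This must happen, because the first and last cells are not dominant. Then $\sigma$ is nonincreasing from $x_-$ to $x_+$.

On the other hand, $S(P,x)\le\deg P-\operatorname{ord}_xP$, so closedness at $x_-$ gives
$$\sigma(x_-+)\le k+(k-1)-k=k-1 .$$
Closedness at $x_+$ and D.2 give $\sigma(x_+-)\ge k$. This is a contradiction. ∎

## B PROOFS FROM SECTION 4

### B.1 Proof of Theorem 4.1

Rescale $\Phi$ so that $h=1$, and define
$$\gamma=\sum_{i,q}|r_i\,g_q'(z_{iq})|+\|\nabla_c\mathcal L\| .$$
Since $\nabla_{w_q}\mathcal L=A^\top\big(r_ig_q'(z_{iq})\big)_i$, Assumption 3.1 bounds $\gamma$ by a constant multiple of $\|\nabla\mathcal L\|$. It suffices to prove the theorem with $\gamma$ in place of $\|\nabla\mathcal L\|$.

**Part 1. Reduction to a bounded interval.** Let $\Omega$ be the set of pairs $(z,c)$, where $z\in[1,K-1]^{N\times m}$ and $c$ lists the B-spline coefficients of $g_1,\dots,g_m\in\mathcal S$. The same formulas define $\mathcal L$ and $\gamma$ on $\Omega$. Both functions are semialgebraic, and every neuron satisfies (2).

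Take $\theta$ in range and fix $q$. Call $B_j$ active if it is nonzero at some $z_{iq}$. At most $N(k+1)$ B-splines are active, and all of them are present in the model. Set the other coefficients to zero.

If two consecutive hidden values are more than $k+2$ apart, shift all points to the right of this gap, together with their active coefficients, one unit to the left. The gap still exceeds the support length $k+1$, so no B-spline is active on both sides. Repeat while possible, and then translate everything by an integer so that the smallest hidden value lies in $[1,2)$.

Doing this for each $q$ produces a point of $\Omega$. The values and first two derivatives of each $g_q$ at its hidden values are unchanged, and so are $\mathcal L$ and $\gamma$. The new coefficient vector has norm at most $\sqrt{mN(k+1)}\,\|c\|_\infty$. We may therefore work on $\Omega$, which does not depend on $R$, with the weight $1+\|c\|$.

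**Part 2. The radial derivative is negligible.** Consider a sequence in $\Omega$ with $\mathcal L$ bounded and $\tau=\|c\|\to\infty$. We claim that
$$\langle c,\nabla_c\mathcal L\rangle=o(\tau\gamma).\tag{7}$$
Suppose that (7) fails, and pass to a subsequence along which $|\langle c,\nabla_c\mathcal L\rangle|\gtrsim\tau\gamma>0$. We may assume that $z_{iq}\to\zeta_{iq}$ and $g_q/\tau\to\hat g_q$. The predictions are bounded, so $\sum_q\hat g_q(\zeta_{iq})=0$ for every $i$. Together with (2), this gives
$$\frac{\langle c,\nabla_c\mathcal L\rangle}{\tau}=\sum_{q,i}r_i\frac{g_q(z_{iq})}{\tau}=\sum_{q,i}r_i\big(\hat g_q(z_{iq})-\hat g_q(\zeta_{iq})\big)+o(\gamma).$$

Fix a neuron and one of its clusters, at $\zeta$. Let $\varphi$ be the local spline that agrees with $\hat g-\hat g(\zeta)$ near $\zeta$. A contradiction follows once we show that $\mu_\zeta(\varphi)=o(\gamma)$.

*Case 1: some derivative of $\varphi$ of order at most $k-1$ is nonzero at $\zeta$.* Let $\nu+1$ be the smallest such order. Then $\beta_\pm\asymp\tau$, so Lemma A.2 gives $\alpha_\pm\lesssim\gamma$. Lemma A.1 applies with $n=\nu\le k-2$, and yields
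$$\mu_\zeta(\varphi)=\mu_+(Q)-\mu_-(Q)+O(\gamma/\tau)=o(\gamma).$$

*Case 2: both pieces of $\varphi$ are multiples of $(z-\zeta)^k$, possibly zero.* Then $\varphi=(z-\zeta)\varphi'/k$. The local spline $\psi=\varphi-(z-\zeta)u/(k\tau)$ has pieces
$$\psi_\pm=\frac{z-\zeta}{k}\Big(\varphi_\pm'-\frac{u_\pm}{\tau}\Big)\to0 .$$
By (2) and (3),
$$\mu_\zeta(\varphi)=\mu_\zeta(\psi)+O(\gamma/\tau)=\mu_+(\psi_+)-\mu_-(\psi_-)+o(\gamma).$$
On a side with $\alpha_\pm\lesssim\gamma$, we have $\mu_\pm(\psi_\pm)=o(\gamma)$. On a side with $\alpha_\pm\gg\gamma$, Lemma A.2 gives $\alpha_\pm\beta_\pm\lesssim\gamma$. Then $\beta_\pm\to0$, so $\varphi_\pm=0$ and
$$|\mu_\pm(\psi_\pm)|\lesssim\alpha_\pm\beta_\pm/\tau=o(\gamma).$$
This proves (7).

**Part 3. Curve selection.** Define the semialgebraic function
$$\chi(\ell)=\min\Big(1,\ \inf\big\{(1+\|c\|)\gamma:\ (z,c)\in\Omega,\ \mathcal L=\ell\big\}\Big).$$
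Fix $\ell_0\in[0,\Lambda]$ and a sign. By D.3, the ratio $\chi(\ell_0\pm\varepsilon)/\varepsilon$ has a limit in $[0,\infty]$ as $\varepsilon\downarrow0$.

Suppose that this limit is finite. By D.3, there is a semialgebraic curve $(z(\varepsilon),c(\varepsilon))$ in $\Omega$ with
$$\mathcal L=\ell_0\pm\varepsilon,\qquad(1+\|c\|)\gamma=O(\varepsilon).$$
Its Puiseux expansion shows that $\varepsilon z'\to0$. If $c$ is bounded, then also $\varepsilon c'\to0$. If $c$ is unbounded, then $\varepsilon c'=-bc+o(\|c\|)$ for some $b>0$. The chain rule, with (7) in the unbounded case, gives
$$\varepsilon=\big|\langle\nabla_z\mathcal L,\varepsilon z'\rangle+\langle\nabla_c\mathcal L,\varepsilon c'\rangle\big|=o\big((1+\|c\|)\gamma\big)=o(\varepsilon),$$
which is impossible.

The limit is therefore infinite, and the leading Puiseux exponent of $\chi(\ell_0\pm\varepsilon)$ is less than one. So $\chi(\ell)\ge\text{const}\cdot|\ell-\ell_0|^{\vartheta}$ near $\ell_0$, with a positive constant and some $\vartheta\in[\frac12,1)$. Cover $[0,\Lambda]$ by finitely many such neighborhoods of radius at most one. Take $\mathcal V$ to be the set of their centers and $\vartheta$ the largest of their exponents. ∎

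### B.2 Proof of Theorem 4.2

Let $\Psi(\ell)=\int_0^\ell\operatorname{dist}(x,\mathcal V)^{-\vartheta}\,dx$, which is finite because $\vartheta<1$. Set
$$C_1=2(C_0+1),\qquad D=(1+\rho)e^{C_1\Psi(\Lambda)},\qquad C=(1+\|A\|)e^{C_1\Psi(\Lambda)}.$$
Let $s_t$ be $1+\rho$ plus the length of the trajectory up to time $t$, and put $p_t=\|\nabla\mathcal L(\theta_t)\|$. Then $1+\|c_t\|_\infty\le s_t$. As long as $s_t\le D$, each hidden value has moved by at most $\|A\|D$, so it lies strictly inside $(-R,R)$. We show that
$$s_t\le(1+\rho)\exp\big(C_1[\Psi(\mathcal L_0)-\Psi(\mathcal L_t)]\big)\le D.\tag{8}$$

**Gradient flow.** Unless the trajectory is constant, the loss decreases strictly and lies in $\mathcal V$ at finitely many times. At all other times, while the trajectory is in range, Theorem 4.1 gives
$$\dot s_t=p_t\le C_0s_t\,p_t^2\operatorname{dist}(\mathcal L_t,\mathcal V)^{-\vartheta}=-C_0s_t\frac{d}{dt}\Psi(\mathcal L_t).$$
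Grönwall's inequality yields (8), so the trajectory never leaves the range.

**Gradient descent.** At most $k+1$ B-splines are nonzero at any point. Hence, on the convex set $\{\|c\|_\infty\le2D\}$, the gradient and Hessian of $\mathcal L$ are bounded in norm by some $H\ge1$ that does not depend on $R$. Put $\eta_0=1/(2H)$.

Assume (8) up to time $t$. If $p_t=0$ there is nothing to prove, so let $p_t>0$. Since $\eta p_t\le1\le D$, the next step stays in the convex set, and $\mathcal L_{t+1}\le\mathcal L_t-\eta p_t^2/2$. For $x\in[\mathcal L_t-\eta p_t^2/2,\ \mathcal L_t]$ we have
$$\operatorname{dist}(x,\mathcal V)^\vartheta\le C_0s_tp_t+(\eta p_t^2)^\vartheta\le(C_0+1)s_tp_t,$$
because $(\eta p_t^2)^\vartheta=p_t\,\eta^{1-\vartheta}(\eta p_t)^{2\vartheta-1}\le p_t$. Integration gives
$$\Psi(\mathcal L_t)-\Psi(\mathcal L_{t+1})\ge\frac{\eta p_t}{C_1s_t}.$$
As $s_{t+1}=s_t+\eta p_t$, this proves (8) at time $t+1$.

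In both cases the length is finite. The trajectory therefore converges, and its limit is critical by continuity of $\nabla\mathcal L$. ∎

### B.3 Proof of Lemma 4.3

At a critical point, $\gamma=0$. Fix one neuron and drop its index. Then $g'(z_i)=0$ whenever $r_i\ne0$. We first find a sample with
$$r_i\ne0\quad\text{and}\quad r_ig''(z_i)\le0.\tag{9}$$

Suppose there is none. Pass to $\Omega$ as in Appendix B.1, and let $\zeta$ be the leftmost hidden value carrying a nonzero residual. All nonzero residuals at $\zeta$ have the sign of $g''(\zeta)\ne0$, so their sum is nonzero. The cell $J$ to the right of $\zeta$ then has $M_J\ne0$ and $u_J\ne0$. This contradicts Lemma A.2, applied to the constant sequence with $\gamma=0$.

Take $i$ as in (9). By Assumption 3.1, some direction in $w$ changes $z_i$ at unit speed and leaves all other hidden values fixed. Since splines reproduce linear functions, some $B_j$ has $B_j'(z_i)\ne0$. On the plane spanned by this direction and the coefficient $c_j$, the Hessian is
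$$\begin{pmatrix}r_ig''(z_i)&r_iB_j'(z_i)\\ r_iB_j'(z_i)&\sum_lB_j(z_l)^2\end{pmatrix}.$$
Its determinant is negative. ∎

### B.4 Proof of Theorem 4.4

We use the argument of Lee et al. (2019). Let $T$ be the time-one map of gradient flow, or one step of gradient descent. It is $C^1$, and its derivative is invertible along all trajectories from $\mathcal U$ and at their limits. For gradient descent this follows from $\eta H\le\frac12$.

By Lemma 4.3, $DT$ has an eigenvalue greater than one at every limit point with positive loss. By D.4, each such point has an open neighborhood in which only a null set of orbits remains forever. Countably many of these neighborhoods cover all such limit points.

A trajectory converging to one of these points eventually enters one of the corresponding null sets. Each iterate $T^t$ is a local diffeomorphism on $\mathcal U$, so the preimages of these sets in $\mathcal U$ are null. Together with Theorem 4.2, this proves the first claim.

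The map $\theta\mapsto(f(x_i))_i$ agrees at each point, up to first order, with one of finitely many polynomial maps. By Sard's theorem its critical values form a null set. If $y$ lies outside this set, the Jacobian has rank $N$ at every point of zero loss. Near such a point, $\|\nabla\mathcal L\|^2\ge\lambda\mathcal L$ for some $\lambda>0$. Exponential decay follows from $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2$, or from the descent inequality in Appendix B.2. ∎

## C PROOFS FROM SECTION 6

### C.1 Proof of Corollary 6.1

Fix $\varepsilon>0$. Since $\sum_jB_j^2\le1$, we have $\mathbb E f(x_i)^2\le ms^2$. So there is a $\Lambda$, independent of $R$, with $\mathbb P(\mathcal L(\theta_0)\ge\Lambda)\le\varepsilon$.

The law of the hidden values does not depend on $R$, and $\|c\|_\infty=O(\sqrt{\log R})$ with probability tending to one. With $\rho=\sqrt R$, we thus have $\mathbb P(\theta_0\in\mathcal U)\ge1-2\varepsilon$ for all large $R$. The initialization has a density, so Theorem 4.4 applies. ∎

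### C.2 Proof of Theorem 6.2

In the variables $(\cos z_{iq},\sin z_{iq})$, the hidden values range over a compact set, and $\mathcal L$ and $\gamma$ are semialgebraic. This replaces Part 1 of Appendix B.1. The gradient and Hessian are again bounded when $c$ is bounded. Only (7) and Lemma 4.3 need new arguments.

For (7), it suffices as before to show $\sum_ir_i(\hat g(z_i)-\hat g(\zeta_i))=o(\gamma)$ for each neuron. This is trivial if $\hat g$ is constant. Otherwise, put $n_\zeta=\operatorname{ord}_\zeta\hat g'$ for each cluster on the circle, so that $\sum_\zeta n_\zeta\le2k$.

Within the cluster at $\zeta$, the divided differences of $g'/\tau$ of order $n_\zeta$ have a nonzero limit. Thus (4) holds, and Part 2 of the proof of Lemma A.1 provides a set $Z_\zeta$ of at most $n_\zeta$ points. Either it is the whole cluster, or (6) holds with $v=g'/\tau$.

Choose a trigonometric polynomial $Q$ of degree at most $k$ that interpolates $\hat g-\hat g(\zeta)$ on every $Z_\zeta$. Written as divided differences, these conditions converge to at most $2k$ Hermite conditions with zero data. The limiting conditions are independent, because a nonzero trigonometric polynomial of degree at most $k$ has at most $2k$ zeros. We can therefore take $Q\to0$. As in Part 3 of that proof,
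$$\sum_ir_i\big(\hat g(z_i)-\hat g(\zeta_i)\big)=\sum_ir_iQ(z_i)+O(\gamma/\tau)=o(\gamma).$$

For Lemma 4.3, suppose that no sample satisfies (9). Then $\sum_ir_i\delta_{z_i}$ is a nonzero measure supported on at most $2k$ zeros of $g'$. Such a measure cannot annihilate all trigonometric polynomials of degree at most $k$, contrary to $\nabla_c\mathcal L=0$. The Hessian computation is unchanged, with $\sin$ or $\cos$ in place of $B_j$. ∎

### C.3 Proof of Proposition 6.3

Place $N=k^2+2$ distinct inputs in a single cell of the first-layer grid. Choose $y\ne0$ orthogonal to $(P(x_i))_i$ for every polynomial $P$ of degree at most $k^2$.

A steep linear first-layer function places the hidden values more than $(k+1)h$ apart. For large $R$ each sample then has its own second-layer B-spline, so zero loss is attainable.

Now let $\theta^*$ have $c=0$ and all first-layer functions equal to $h/2$. Near $\theta^*$, all hidden values lie in $(0,h)$. On the inputs, $f$ then agrees with a polynomial of degree at most $k^2$, and
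$$\mathcal L(\theta)=\tfrac12\sum_if(x_i)^2+\tfrac12\|y\|^2\ge\mathcal L(\theta^*)>0 .$$
Thus $\theta^*$ is a local minimum, and $\mathcal L$ is a polynomial near it. By D.5, trajectories starting close enough to $\theta^*$ remain in this neighborhood. ∎

## D TECHNICAL RESULTS

**D.1 Divided differences** (Curry and Schoenberg, 1966). Let $E$ be the divided difference at $n+1\ge2$ distinct points. Then $\omega(x)=nE\big((\cdot-x)_+^{n-1}\big)$ is a unimodal probability density supported on their convex hull. If $\varphi^{(n-1)}$ is absolutely continuous, then $E(\varphi)=\frac1{n!}\int\varphi^{(n)}\omega$.

**D.2 The Budan–Fourier theorem.** For a nonzero real polynomial $P$, let $S(P,x)$ count the sign changes in $P(x),P'(x),P''(x),\dots$, skipping zeros. Then $S(P,\cdot)$ is nonincreasing, and $S(P,\zeta-)\ge S(P,\zeta)+\operatorname{ord}_\zeta P$ at every $\zeta$.

**D.3 Semialgebraic functions** (Bochnak et al., 1998). The infimum of a semialgebraic function over a semialgebraic family of sets is semialgebraic in the parameter. A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic function on $(0,\varepsilon_0)$ is given near zero by a convergent Puiseux series, possibly with finitely many negative powers. This series can be differentiated term by term.

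**D.4 Center-stable manifolds** (Shub, 1987, Theorem III.7). Let $T$ be a $C^1$ local diffeomorphism with a fixed point at which $DT$ has an eigenvalue of modulus greater than one. The fixed point has a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

**D.5 Stability of local minima** (Absil and Kurdyka, 2006). A local minimum of a function that is real analytic near it is a Lyapunov stable equilibrium of its gradient flow.
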